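# Matroids in Genetic Linkage Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affected sibling pairs from one population do not determine the penetrances of a $k$-locus disease. We ask how many populations are needed when they share the penetrances and have general, unknown allele frequencies. To every penetrance table we attach a matroid on the loci. For known recombination fractions, the number of populations that determines the table up to scale and finitely many choices is one more than the covering number of this matroid. It is at most $k+1$, except for an explicit family of tables where it is infinite. For $k\ge2$ and general penetrances, two populations determine the table up to scale and relabeling of alleles, and they also determine unknown recombination fractions.

## 1. Introduction

Siblings who have the same genetic disease tend to share alleles identical by descent (IBD) near the genes that cause it. The amount of sharing depends on the *penetrances* $f$, which give the risk of disease for each genotype, and on the *allele frequencies* $p$. It also depends on the *recombination fractions* $\theta$, which measure the distance from each gene to the marker where sharing is observed.

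Hallgrímsdóttir and Sturmfels [8] fix the penetrances at $k$ loci and let the frequencies vary. The IBD distributions then sweep out a variety in a simplex of dimension $3^k-1$, whose equations they compute by resultants. They point out that $f$, $p$ and $\theta$ cannot all be identified from one distribution. Vieland and Huang [14] argued that, with such data, even two-locus heterogeneity and epistasis cannot in general be told apart. Brugger, Rospleszcz and Strauch [1] study what can be estimated from other types of pedigree.

A variety, however, has more than one point. Populations with the same penetrances and different allele frequencies give different points on the same variety. This suggests a question: *how many populations determine the penetrances, if none of the allele frequencies is known?*

Questions of this type have been studied for differential equations. Sontag [12] showed that $2\ell+1$ experiments suffice for $\ell$ parameters. Ovchinnikov, Pillay, Pogudin and Scanlon [11] obtained $\ell+1$ for generic parameters of rational systems, and an algorithm that finds the number needed to within one. We borrow from [11] the idea of counting transcendence degrees over independent experiments. Matroids have been applied to other identifiability problems in [9] and [3], and the latter uses matroid union. We know of no earlier treatment of the question above.

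Our answer is a closed formula, valid for special tables as well as general ones. Suppose that $\theta$ is known and the frequencies are general. Then the tables that fit $N$ populations form, up to scale, a set of dimension
$$\max_{S\subseteq\{1,\dots,k\}}\bigl(|S|-(N-1)\,r(S)\bigr),$$
where $r$ is the rank function of a matroid computed from $f$ by linear algebra. Throughout, the data are exact IBD distributions.

The plan is as follows. Section 2 derives the model, and Section 3 illustrates the problem for one locus. Section 4 constructs the matroid, and Section 5 proves the dimension formula. In Section 6 we show that the variety determines the table, up to scale and relabeling, if the matroid has no loops and the table is *separated*. Every table with a nonzero interaction of highest order is separated. Section 7 shows that two populations suffice for general tables with $k\ge2$, even when $\theta$ is unknown. Section 8 treats the multiplicative, heterogeneous and additive models of [8].

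## 2. Derivation of the Multi-Population Model

As in [8], we consider $k$ unlinked biallelic loci in Hardy–Weinberg and linkage equilibrium. For $g\in\{0,1,2\}^k$, let $f_g$ be the probability that a person with $g_i$ disease alleles at locus $i$ is affected. We use multi-index notation, so that $\binom2g=\prod_i\binom2{g_i}$, and we multiply vectors coordinatewise. The *prevalence polynomial* of $f$ is
$$K(x)=\sum_g f_g\binom2g x^g(1-x)^{2-g}.$$
This identifies tables with the space $\mathcal P$ of polynomials of degree at most two in each of $x_1,\dots,x_k$. **We always assume that $K$ involves all $k$ variables**, since any other locus has no effect on the disease.

Relabeling the alleles at locus $i$ replaces $x_i$ by $1-x_i$. Two tables are *equivalent* if they differ by relabelings and a scalar factor. IBD data cannot distinguish equivalent tables.

For a population with allele frequencies $p$, put $\sigma_i=\sqrt{p_i(1-p_i)}$ and
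$$P(u)=K(p+\sigma u)=\sum_\alpha P_\alpha u^\alpha,\qquad W_P(t)=\sum_\alpha\binom2\alpha^{-1}P_\alpha^2\,t^\alpha. \tag{1}$$
Let $\theta_i\in[0,\frac12)$ be the recombination fraction between locus $i$ and its marker, and put $\rho_i=(1-2\theta_i)^2$. Let $z_j$ be the probability that an affected sibling pair shares $j_i$ alleles IBD at marker $i$, for $i=1,\dots,k$. The following is a form of the classical decomposition into variance components [2, 10, 13].

**Proposition 1.** *The polynomial $\sum_j z_j\,t^j(1-t)^{2-j}$ is proportional to $W_P\bigl(\rho t+\frac{1-\rho}2\bigr)$.*

*Proof.* A person has $2k$ slots, one paternal and one maternal at each locus. Standardize the indicator of the disease allele in each slot. The products $\chi_A$ of these variables, over sets $A$ of slots, form an orthonormal basis. Write $f=\sum\hat f_A\chi_A$. Substituting $u_i$ for both standardized variables at locus $i$ gives $P(u)$. By symmetry, $\hat f_A=P_\alpha/\binom2\alpha$ when $A$ has $\alpha_i$ slots at locus $i$. Two siblings who share exactly the slots in $J$ are both affected with probability $\sum_{A\subseteq J}\hat f_A^2$.

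All sharing patterns at the markers are equally likely a priori. By Bayes' rule, our polynomial is therefore proportional to the probability that both siblings are affected when each slot at marker $i$ is shared independently with probability $t_i$. Sharing at the gene agrees with sharing at the marker with probability $\theta_i^2+(1-\theta_i)^2=\frac{1+\rho_i}2$. So each slot at gene $i$ is shared with probability $t_i'=\rho_it_i+\frac{1-\rho_i}2$, and both siblings are affected with probability $W_P(t')$. ∎

Thus, when $\theta$ is known, the data from one population amount to the point
$$w(K,p)=(P_\alpha^2)_\alpha\in\mathbb P^{3^k-1}.$$
This makes sense for complex $K\neq0$ and $p\in(\mathbb C\setminus\{0,1\})^k$. Let $X_K$ be the Zariski closure of the set of these points as $p$ varies. Up to a linear change of coordinates, it is the variety of [8].

Fix a countable algebraically closed field $\mathbb F\subset\mathbb C$ containing the coefficients of $K$. A point, or a list of points, is *general* if all its coordinates are algebraically independent over $\mathbb F$. Almost all real frequencies are general. Given frequencies $p^{(1)},\dots,p^{(N)}$, we define
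$$\mathcal F_N=\bigl\{L\in\mathbb P(\mathcal P):\ \text{for each } n \text{ there is } p' \text{ with } w(L,p')=w(K,p^{(n)})\bigr\}.$$
These are the tables that fit all $N$ populations. The set $\mathcal F_N$ is constructible over the field $\mathbb F(p^{(1)},\dots,p^{(N)})$. Its dimension is the largest transcendence degree of one of its points over that field.

## 3. Points in a Triangle

For $k=1$ the models are curves in the triangle of IBD distributions. Up to scale, a non-additive table has $K=(x-b)^2+c$. The curves depend on two parameters, so one expects two points to leave finitely many choices. Two things can go wrong.

First, all tables with $c=0$ give the Hardy–Weinberg curve, and all additive tables give the same line. No number of populations identifies these tables.

Second, finitely many choices can be more than one. Use the coordinates $\zeta=P_1^2/(4P_2^2)$ and $\eta=|P_0/P_2|$. The tables $f\propto(10,10,19)$ and $f'\propto(1,2,1)$ give the curves
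$$\eta=\zeta+\frac{10(1+\zeta)^2}{9\zeta}\qquad\text{and}\qquad\eta=2\zeta+3,$$
which cross at $\zeta=2$ and $\zeta=5$. The table $f$ with $p=\frac23,\frac56$, and the table $f'$ with $p'(1-p')=\frac1{12},\frac1{24}$, both give
$$z\propto(49,102,54)\qquad\text{and}\qquad z\propto(169,348,180).$$
At $f'$, the gradient of $\eta$ with respect to $(b,c)$, for fixed $\zeta$, is proportional to $(3-6p',1)$. By the inverse function theorem, the ambiguity persists for all pairs of frequencies near $(\frac23,\frac56)$. We shall see that a third population removes it.

## 4. The Matroid of a Penetrance Table

Let $G$ be the group of invertible affine substitutions in each variable separately. Its Lie algebra $\mathfrak a$ consists of the vector fields $\xi=\sum_i\xi_i(x_i)\,\partial_i$ with $\deg\xi_i\le1$. The *symmetries* of $K$ form the subspace
$$\mathfrak h=\{\xi\in\mathfrak a:\ \xi K\in\mathbb CK\},$$
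which is defined by linear equations over $\mathbb F$. For a general point $m$, let $\mathfrak h(m)\subseteq\mathbb C^k$ be the space of values $\xi(m)$ with $\xi\in\mathfrak h$.

We define $M(K)$ to be the matroid on $[k]=\{1,\dots,k\}$ represented by the unit vectors $e_1,\dots,e_k$ in $\mathbb C^k/\mathfrak h(m)$. It does not depend on $m$. We write $r$ for its rank function. Recall that $i$ is a *loop* if $r(\{i\})=0$, and that $S$ is a *flat* if adding any element to $S$ raises its rank. A subscript $S$ on $G$, $\mathfrak a$ or $\mathfrak h$ selects the elements that involve only the loci in $S$.

**Lemma 2.** *Let $m$ be general and let $\xi\in\mathfrak h$.*

(a) *If $\xi(m)=0$ then $\xi=0$.*

(b) *If $S$ is a flat and $\xi(m)\in\mathbb C^S$, then $\xi\in\mathfrak h_S$.*

*Proof.* (a) We have $\sum_ia_i(x_i-m_i)\partial_iK=\lambda K$ for some scalars $a_i$ and $\lambda$. Evaluating at $m$ gives $\lambda=0$. Differentiating at $m$ then gives $a_i\,\partial_iK(m)=0$, so $a_i=0$.

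(b) The fields in question form a space with a basis over $\mathbb F(m)$, so we may assume that $\xi$ has coefficients in $\mathbb F(m)$. Fix $j\notin S$. Applying $\partial/\partial m_j$ to the coefficients of $\xi$ gives a field $\xi'\in\mathfrak h$. Differentiate the equations $\xi_l(m_l)=0$, for $l\notin S$, in the same way. We find that $\xi'(m)$ is supported on $S\cup\{j\}$, and that its $j$th coordinate is minus the slope of $\xi_j$. Since $S$ is a flat, this slope is zero. Hence $\xi_j=0$. ∎

The loops generalize the first exception in Section 3.

**Proposition 3.** *Locus $i$ is a loop if and only if $K=\ell^eK'$, where $e\in\{1,2\}$, the polynomial $\ell$ has degree one and involves $x_i$, and $K'$ involves none of the variables of $\ell$.*

*Proof.* Suppose $K$ has this form, and let $S$ be the set of variables of $\ell$. The translations of $\mathbb C^S$ that preserve $\ell$ are symmetries. So are the dilations of $\mathbb C^S$ about a zero of $\ell$. Hence $\mathbb C^S\subseteq\mathfrak h(m)$.

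Conversely, let $S$ be the flat of all loops. Lemma 2 gives $\dim\mathfrak h_S=|S|$. The identity component of the stabilizer of $\mathbb CK$ in $G_S$ is solvable, so it is the semidirect product of a torus $T$ and a vector space $U$ of translations. After moving the origin, $T$ acts diagonally on $\mathbb C^S$. The group $U$ fixes $K$, so $K$ is a polynomial on $\mathbb C^S/U$ with coefficients in the other variables.

No $e_i$ lies in $U$, because $K$ involves $x_i$. Hence every weight of $T$ on $\mathbb C^S$ occurs in $\mathbb C^S/U$. The torus acts faithfully and $\dim T=\dim\mathbb C^S/U$, so the weights of an eigenbasis of this quotient are linearly independent. The dual basis consists of linear forms with distinct weights, and therefore with disjoint sets of variables. Distinct monomials in these forms have distinct weights. So the eigenvector $K$ is one such monomial times a polynomial in the other variables. ∎

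For most tables the matroid can be read off directly. Let $d_i$ be the degree of $K$ in $x_i$, and suppose that the monomial $x^d$ occurs in $K$. Up to scale, $K$ then has a unique *centered form*
$$K=\sum_{\gamma\le d}\binom d\gamma c_\gamma\,(x-b)^{d-\gamma},\qquad c_0=1,\quad c_{e_1}=\dots=c_{e_k}=0. \tag{2}$$
Put $\Gamma=\{\gamma:c_\gamma\ne0\}$.

**Proposition 4.** *If $K$ has the form (2), then $M(K)$ is the matroid of the columns of the matrix whose rows are the vectors in $\Gamma$.*

*Proof.* Put $y=x-b$, and suppose that $\sum_i(a_iy_i+v_i)\partial_iK=\lambda K$. The coefficient of $y^d$ gives $\lambda=\langle a,d\rangle$, and that of $y^{d-e_i}$ gives $v_i=0$. The other coefficients give $\langle a,\gamma\rangle=0$ for $\gamma\in\Gamma$. So $\mathfrak h(m)$ is the kernel of the matrix, up to a rescaling of the coordinates. ∎

## 5. Counting Populations

**Theorem 5.** *Let $K$ be any table involving all $k$ loci, let $\theta$ be known, and let $p^{(1)},\dots,p^{(N)}$ be general.*

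(a) *We have*
$$\dim\mathcal F_N=\max_{S\subseteq[k]}\bigl(|S|-(N-1)\,r(S)\bigr).$$
*If the true penetrances and frequencies lie in $(0,1)$, then the tables that fit with penetrances and frequencies in $(0,1)$ include a real manifold of this dimension through $K$.*

(b) *If $|S|<(N-1)\,r(S)$ for every nonempty $S$, then $\mathcal F_N=\{L:X_L=X_K\}$.*

A Jacobian computation at $K$ would not prove this. The data give each $P_\alpha$ only up to sign, and other choices of signs lead to components of $\mathcal F_N$ far from $K$. The following lemma handles all signs at once. For $L\in\mathbb P(\mathcal P)$, we scale one coefficient to be $1$ and let $E$ be the field generated over $\mathbb F$ by the others.

**Lemma 6.** *The variety $X_K$ has dimension $k$. Let $p$ be general, suppose that $w(L,p')=w(K,p)$ for some $p'$, and put $\delta=k-\operatorname{trdeg}_EE(p)$. Then there is a set $S\subseteq[k]$ with*
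$$r(S)\le\delta\qquad\text{and}\qquad\operatorname{trdeg}_{\mathbb F}E\le|S|+\delta.$$

*Proof.* Put $\tau_i=d\sigma_i/dp_i=(1-2p_i)/(2\sigma_i)$. Writing $\partial_i$ for $\partial/\partial u_i$, we have
$$\sigma_i\frac{\partial P}{\partial p_i}=(1+\tau_iu_i)\,\partial_iP. \tag{3}$$
In the coordinates $x=p+\sigma u$, the $k$ fields $(1+\tau_iu_i)\partial_i$ form a basis of the fields in $\mathfrak a$ that vanish at the general point
$$m=m(p),\qquad m_i=\frac{p_i}{2p_i-1}. \tag{4}$$
By Lemma 2(a), the polynomial $P$ and the $k$ polynomials (3) are linearly independent. Squaring the coordinates is a finite map, so $\dim X_K=k$.

Let $V\subseteq\mathcal P$ be the span of these $k+1$ polynomials, and put $B_i=u_i\partial_iP$. The field $u_i\partial_i$ has the value $(m_i-p_i)e_i\neq0$ at $m$. So $\sum a_iB_i$ lies in $V$ exactly when $a(m-p)$ lies in $\mathfrak h(m)$. In other words, *the vectors $B_i$ in $\mathcal P/V$ represent $M(K)$.*

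By the Nullstellensatz we may take $p'$ algebraic over $E(p)$. Define $\sigma'$ and $\tau'$ from $p'$, and put $Q=L(p'+\sigma'u)$. Then $Q=\lambda\,\varepsilon P$, where $\lambda\neq0$ is a scalar and the operator $\varepsilon$ changes the signs of some coefficients. Put $A_i=\varepsilon\,\partial_i(\varepsilon P)$.

Consider the derivations $D$ from the algebraic closure of $E(p)$ to $\mathbb C$ that vanish on $E$. They form a vector space of dimension $k-\delta$. Apply $D$ to the coefficients of $Q=\lambda\,\varepsilon P$, and use (3) on both sides. Since $\varepsilon$ commutes with $u_i\partial_i$, we get
$$\sum_i\frac{Dp_i'}{\sigma_i'}\,(A_i+\tau_i'B_i)=\frac{D\lambda}\lambda\,P+\sum_i\frac{Dp_i}{\sigma_i}\,(1+\tau_iu_i)\partial_iP\ \in V.$$
If $Dp'=0$, then $Dp=0$ by linear independence, so $D=0$. Thus the vectors $A_i+\tau_i'B_i$ satisfy $k-\delta$ independent relations modulo $V$. This says that $\tau'$ lies on the variety
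$$Z=\{t\in\mathbb C^k:\ \text{the vectors } A_i+t_iB_i \text{ have rank}\le\delta \text{ in }\mathcal P/V\},$$
which is defined over the algebraic closure of $\mathbb F(p)$.

At a point at infinity of $Z$, the vectors $t_iB_i$ have rank at most $\delta$ modulo $V$. This condition no longer involves the signs. It defines the union of the coordinate subspaces $\mathbb C^S$ with $r(S)\le\delta$. Hence $\dim Z\le|S|$ for one such $S$, and $\tau'$ has transcendence degree at most $|S|$ over $\mathbb F(p)$.

The identity $4p_i'(1-p_i')(1+\tau_i'^2)=1$ shows that $p'$ is algebraic over $\mathbb F(\tau')$. The table $L$ is recovered from $\varepsilon P$, $p'$ and $\sigma'$. Therefore
$$\operatorname{trdeg}_{\mathbb F}E+k-\delta=\operatorname{trdeg}_{\mathbb F}E(p)\le k+|S|.\qquad∎$$

We also use two theorems of Edmonds on a matroid with ground set $S$:

- The set $S$ is a union of $j$ independent sets if and only if $|S'|\le j\,r(S')$ for all $S'\subseteq S$ [5].
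- There are $j$ disjoint bases if and only if $|S\setminus S'|\ge j\,(r(S)-r(S'))$ for all $S'\subseteq S$ [6].

*Proof of Theorem 5.* We begin with the upper bound in (a). Let $L\in\mathcal F_N$. Apply Lemma 6 to the population for which $\delta$ is smallest. The $Nk$ frequencies have transcendence degree $Nk$ over $\mathbb F$, and at most $N(k-\delta)$ over $E$. So the transcendence degree $e$ of $L$ over $\mathbb F(p^{(1)},\dots,p^{(N)})$ satisfies
$$0\le e\le\operatorname{trdeg}_{\mathbb F}E-N\delta\le|S|-(N-1)\delta\le|S|-(N-1)\,r(S). \tag{5}$$
This is the upper bound.

Under the hypothesis of (b), the inequalities (5) force $S=\emptyset$ and $\delta=0$, so $E=\mathbb F$. Then $X_L$ is defined over $\mathbb F$ and contains a generic point of $X_K$. It is irreducible of dimension at most $k$, so $X_L=X_K$.

Conversely, suppose $X_L=X_K$. Then $L$ fits any $N$ populations whose frequencies are algebraically independent over $E$. By what we just proved, $E=\mathbb F$. The image of $w(L,\cdot)$ is thus a dense constructible subset of $X_K$ defined over $\mathbb F$, so it contains each $w(K,p^{(n)})$. This proves (b).

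For the lower bound in (a), let $S$ attain the maximum. Then $S$ is a flat. Comparing $S$ with its subsets and applying [6], we find disjoint bases $I_2,\dots,I_N$ of $S$. By Lemma 2, we have $\dim\mathfrak h_S=|S|-r(S)$, and
$$\mathbb C^S=\mathbb C^{I_n}+\mathfrak h_S(m)\qquad\text{for every general } m. \tag{6}$$

Let $O$ be the orbit of $K$ in $\mathbb P(\mathcal P)$ under $G_S$. It is a manifold of dimension $|S|+r(S)$, with tangent space $\mathfrak a_S/\mathfrak h_S$ at $K$. Let the table vary in $O$, and let the frequencies at the loci in $S$ vary near their true values. Form the polynomial $P$ of (1) for each population, and undo the fixed substitution $x=p^{(n)}+\sigma^{(n)}u$. Near the true parameters this defines an analytic map
$$\Phi:\ O\times(\mathbb C^S)^N\longrightarrow O^N.$$
The data are constant on its fibers.

We claim that $\Phi$ is a submersion at the true parameters. Put $m^{(n)}=m(p^{(n)})$ as in (4). The table contributes the diagonal of $(\mathfrak a_S/\mathfrak h_S)^N$ to the image of the derivative. By (3), the $n$th frequency vector contributes, in the $n$th factor, the fields that vanish at $m^{(n)}$. So we must show that the linear map
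$$\mathfrak a_S\oplus\mathfrak h_S^N\to(\mathbb C^S)^N,\qquad(\xi,\xi^1,\dots,\xi^N)\mapsto\bigl((\xi+\xi^n)(m^{(n)})\bigr)_n$$
is surjective.

Its matrix has entries that are polynomials over $\mathbb F$ in the points $m^{(n)}$, so it suffices to check one specialization. For $n\ge2$ and $i\notin I_n$, replace $m_i^{(n)}$ by $m_i^{(1)}$. Each point $m^{(n)}$, taken alone, is still general. For $i\in I_n$, the field $(x_i-m_i^{(1)})\partial_i$ now gives a nonzero multiple of $e_i$ in factor $n$ and zero in the other factors. By (6), the image contains the factors $2,\dots,N$. Constant fields then give the first factor. This proves the claim.

The fiber of $\Phi$ is therefore locally a manifold of dimension
$$(|S|+r(S))+N|S|-N(|S|+r(S))=|S|-(N-1)\,r(S).$$
Its projection to $O$ is an immersion, because Lemma 2(a) shows that no tangent vector of the fiber moves the frequencies alone. This gives the lower bound. For real parameters the same argument applies over $\mathbb R$, and nearby penetrances and frequencies stay in $(0,1)$. ∎

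Let $\nu(K)$ be the least $N$ for which $\mathcal F_N$ is finite. Theorem 5 and [5] give its value.

**Corollary 7.** *If $K$ has a factor as in Proposition 3, then $\nu(K)=\infty$. Otherwise*
$$\nu(K)=1+\Bigl\lceil\,\max_{S\ne\emptyset}\frac{|S|}{r(S)}\Bigr\rceil.$$
*This is one more than the least number of independent sets that cover $M(K)$. In particular, $2\le\nu(K)\le k+1$.*

## 6. Recovering a Table from its Variety

Call $K$ *separated* if, for every $i$, some derivative $\partial^\alpha K$ is a nonconstant polynomial in $x_i$ alone. Every table of the form (2) is separated, with $\alpha=d-e_i$. This includes all tables whose highest variance component $P_{2\cdots2}^2$ is nonzero, a condition that is visible in the data. Sums of quadratic one-locus polynomials are also separated.

**Theorem 8.** *Suppose that $K$ is separated and $M(K)$ has no loops. If $X_L=X_K$, then $L$ is equivalent to $K$.*

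*Proof.* Enlarge $\mathbb F$ to contain the coefficients of $L$, and let $p$ be general. Then $w(K,p)=w(L,p')$ for some $p'$, which is general because $\dim X_K=k$. With $R_i=\sigma_i/\sigma_i'$, there is a scalar $\lambda\neq0$ such that
$$\partial^\alpha L(p')=\pm\lambda R^\alpha\,\partial^\alpha K(p)\qquad\text{for all }\alpha. \tag{7}$$
In particular, the same derivatives of $K$ and of $L$ vanish identically.

For each $i$, choose $\alpha$ so that $\partial^\alpha K$ is a polynomial of degree one in $x_i$ alone. The same is then true of $\partial^\alpha L$. Let $b_i,b_i'\in\mathbb F$ be their roots. Dividing the equations (7) for $\alpha$ and $\alpha+e_i$ gives
$$R_i\,(p_i'-b_i')=\pm(p_i-b_i). \tag{8}$$
After squaring, we see that $p_i'$ and $R_i$ are algebraic over $\mathbb F(p_i)$.

We claim that $R_i\in\mathbb F$. Suppose not, and write $R=R_i$. Then $R$ does not lie in the algebraic closure $\mathbb G$ of $\mathbb F(p_j:j\ne i)$. Divided by its leading coefficient in $x_i$, the polynomial $K$ is either $x_i-\beta$ or $(x_i-\beta)^2+c$. Here $\beta$ and $c$ are rational functions of the other variables, which we evaluate at $p$. Define $\beta',c'\in\mathbb G$ in the same way from $L$ and $p'$.

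By (7), we have $R(p_i'-\beta')=\pm(p_i-\beta)$. Differentiating with respect to $p_j$, for $j\ne i$, gives $R\,\partial\beta'/\partial p_j=\pm\,\partial\beta/\partial p_j$. Since $R\notin\mathbb G$, both sides vanish, so $\beta$ is constant. Locus $i$ is not a loop, so Proposition 3 shows that $K$ is quadratic in $x_i$ and $c\ne0$.

Now (7) also gives $R^2\bigl((p_i'-\beta')^2+c'\bigr)=\pm\bigl((p_i-\beta)^2+c\bigr)$. The plus sign would give $c'R^2=c$, and hence $R\in\mathbb G$. Therefore
$$c'R^2=-2(p_i-\beta)^2-c. \tag{9}$$
So $R^2$ is a quadratic in $p_i$ with distinct roots, and $R\notin\mathbb G(p_i)$. On the other hand,
$$p_i(1-p_i)=R^2p_i'(1-p_i')=\beta'(1-\beta')R^2\pm(1-2\beta')(p_i-\beta)R-(p_i-\beta)^2.$$
The term that is odd in $R$ must vanish, so $\beta'=\frac12$. Then $R^2=4p_i(1-p_i)+4(p_i-\beta)^2$ has degree at most one in $p_i$. This contradicts (9) and proves the claim.

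By (8), we now have $p_i'=\varphi(p_i)$ for an affine function $\varphi$ over $\mathbb F$. The identity $R_i^2\varphi(x)(1-\varphi(x))=x(1-x)$ shows that $\varphi(x)$ is $x$ or $1-x$. After relabeling alleles in $L$, we have $p'=p$. Taking $\alpha$ maximal with $\partial^\alpha K\ne0$ in (7) gives $\lambda\in\mathbb F$. Taking $\alpha=0$ then gives $L=\pm\lambda K$. ∎

**Corollary 9.** *Suppose that $K$ is separated, $M(K)$ has no loops, and $\theta$ is known. If $N>1+\max_{S\neq\emptyset}|S|/r(S)$, then $N$ general populations determine $K$ up to equivalence. In particular, $k+2$ general populations do so.*

When the reverse strict inequality holds, infinitely many tables fit, by Theorem 5. At equality, uniqueness can fail, as in Section 3. It can also hold, as we show next.

## 7. Two Populations and the Location of the Genes

In this section $K$ has the form (2) with $d=(2,\dots,2)$. For any $P\in\mathcal P$ in which $u^d$ occurs, define $\mu_\beta(P)$ by
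$$P\propto\sum_\beta\binom2\beta\mu_\beta\,u^{2-\beta},\qquad\mu_0=1.$$
The translation $u\mapsto u+s$ replaces $\mu_\gamma$ by $\sum_{\beta\le\gamma}\binom\gamma\beta\mu_\beta s^{\gamma-\beta}$. Taking $s_i=-\mu_{e_i}$ gives the coefficients of the centered form of $P$, which we call $\kappa_\gamma(P)$. For $P=K(p+\sigma u)$ and $y=p-b$, we have
$$\kappa_\gamma=\sigma^{-\gamma}c_\gamma,\qquad\mu_\gamma=\sigma^{-\gamma}H_\gamma(y),\qquad H_\gamma(y)=\sum_{\beta\le\gamma}\binom\gamma\beta c_\beta\,y^{\gamma-\beta}. \tag{10}$$

**Proposition 10.** *Suppose that $c_{2e_i}\ne0$ for all $i$ and that $\Gamma$ generates $\mathbb Z^k$. If $\theta$ is known, then two general populations determine $K$ and their own frequencies, up to scaling $K$ and relabeling alleles.*

*Proof.* Let $L\in\mathcal F_2$. The monomial $x^d$ occurs in $L$, so $L$ has a centered form with parameters $b'$ and $c'$. Fix one population and put $Q=L(p'+\sigma'u)$. Then $\mu_\beta(Q)=\varepsilon_\beta\mu_\beta(P)$ for signs $\varepsilon_\beta$, with $\varepsilon_0=1$. Choose the square roots $\sigma_i'$ so that $\varepsilon_{e_i}=1$. With $R=\sigma/\sigma'$, formula (10) gives $p'-b'=y/R$ and
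$$c_\gamma'R^\gamma=F_\gamma(y),\qquad\text{where}\quad F_\gamma(y)=\sum_{\beta\le\gamma}\binom\gamma\beta\varepsilon_\beta H_\beta(y)(-y)^{\gamma-\beta}.$$
Note that $F_\gamma(0)=\pm c_\gamma$, and that $F_{2e_i}$ is either $c_{2e_i}$ or $-2y_i^2-c_{2e_i}$.

In the quotient $F_\gamma^2/\prod_iF_{2e_i}^{\gamma_i}$, the factors $R_i$ cancel. So its value is the same for both populations. Their frequencies are independent over $\mathbb F$, so this rational function of $y$ is constant.

For each $i$ there is $\gamma\in\Gamma$ with $\gamma_i=1$, because $\Gamma$ generates $\mathbb Z^k$. If $F_{2e_i}$ were nonconstant, the nonzero square $F_\gamma^2$ would have a simple factor. Hence every $F_{2e_i}$ is constant, and so every $F_\gamma$ is constant. If $\gamma$ were minimal with $\varepsilon_\gamma=-1$, then $F_\gamma=c_\gamma-2H_\gamma$ would be nonconstant. So all signs are $+1$, and $c_\gamma'R^\gamma=c_\gamma$ for all $\gamma$.

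Since $\Gamma$ generates $\mathbb Z^k$, the vector $R$ is the same for both populations. Thus $p_i'=\varphi_i(p_i)$ in both, where $\varphi_i(x)=b_i'+(x-b_i)/R_i$. The polynomial $R_i^2\varphi_i(1-\varphi_i)-x(1-x)$ has degree at most one and vanishes at $p_i^{(1)}$ and $p_i^{(2)}$. It is therefore zero, so $\varphi_i(x)$ is $x$ or $1-x$. Finally, the equations $c_\gamma'R^\gamma=c_\gamma$ say that $L(\varphi(x))\propto K(x)$. ∎

We now drop the assumption that $\theta$ is known.

**Theorem 11.** *Let $k\ge2$, and let the penetrances $f_g$ be algebraically independent over $\mathbb Q$, as they are for almost all tables. Consider two general populations with the same unknown $\theta\in[0,\frac12)^k$. Their IBD distributions at the markers determine $\theta$. They also determine the table and both frequency vectors, up to scaling the table and relabeling alleles.*

*Proof.* The numbers $b_i$, and the $c_\gamma$ with $|\gamma|\ge2$, are algebraically independent. So the hypotheses of Proposition 10 hold, and it suffices to determine $\theta$.

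Suppose that a table $L$ with recombination fractions $\theta'$ gives the same data. Put $\omega=\rho/\rho'$ and $s=(1-\omega)/2$. We must show that $s=0$. By symmetry it suffices to show that $s_1=0$.

For each population let $Q=L(p'+\sigma'u/\sqrt\omega)$. Proposition 1 gives $W_Q(t)\propto W_P(t+s)$. Write $\mu_\beta=\mu_\beta(P)$. Since $W_P\propto\sum\binom2\beta\mu_\beta^2t^{2-\beta}$, we obtain
$$\mu_\gamma(Q)^2=\mu_\gamma^2+C_\gamma,\qquad C_\gamma=\sum_{\beta<\gamma}\binom\gamma\beta\mu_\beta^2\,s^{\gamma-\beta}. \tag{11}$$
We mark the two populations by superscripts. Both $Q^{(n)}$ come from $L$ by affine substitutions, so there is $a\in(\mathbb C^*)^k$ with
$$\kappa_\gamma(Q^{(2)})=a^\gamma\kappa_\gamma(Q^{(1)})\qquad\text{for all }\gamma. \tag{12}$$

From now on we use only indices supported on the first two loci, and we write $s=(s_1,s_2)$. Let $\mathbb B=\mathbb Q(b,p^{(1)},p^{(2)},c_{20},c_{02})$. The numbers $c_{11},c_{21},c_{12},c_{22}$ are algebraically independent over $\mathbb B$. By (11),
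$$\mu_{2e_i}(Q)^2-\mu_{e_i}(Q)^4=\mu_{2e_i}^2-\mu_{e_i}^4\ne0.$$
Hence $\kappa_{2e_i}(Q)=\mu_{2e_i}(Q)-\mu_{e_i}(Q)^2$ is nonzero, and (12) shows that $a_1$ and $a_2$ are algebraic over $\mathbb B(s)$.

For $\gamma\in\{11,21,22\}$, let $\mathbb B_\gamma$ be the algebraic closure of $\mathbb B(s,\,c_\beta:\beta<\gamma)$. We claim that
$$c_\gamma\notin\mathbb B_\gamma\quad\Longrightarrow\quad C_\gamma^{(1)}=C_\gamma^{(2)}=0. \tag{13}$$
Indeed, (12) gives $\mu_\gamma(Q^{(2)})-a^\gamma\mu_\gamma(Q^{(1)})\in\mathbb B_\gamma$. So the two numbers $\mu_\gamma(Q^{(n)})$ generate the same extension of the rational function field $\mathbb B_\gamma(c_\gamma)$. By (10) and (11), their squares are
$$(\sigma^{(n)})^{-2\gamma}(c_\gamma+h_n)^2+C_\gamma^{(n)},\qquad h_n=H_\gamma(y^{(n)})-c_\gamma\in\mathbb B_\gamma.$$
If $C_\gamma^{(n)}=0$, the extension is trivial. Otherwise it is quadratic, and its two branch points have midpoint $-h_n$. The frequencies are general, so $h_1\ne h_2$. This proves (13).

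We apply (13) three times. First, $s$ has transcendence degree at most one over $\mathbb B(c_{11})$. This is clear if $c_{11}\in\mathbb B_{11}$. Otherwise it follows from the equation $C_{11}=s_1s_2+s_1\mu_{01}^2+s_2\mu_{10}^2=0$.

Second, $s$ is algebraic over $\mathbb B(c_{11},c_{21})$. If it were not, the first step would give $c_{21}\notin\mathbb B_{21}$. Then $C_{21}=U+s_2V$ would vanish in both populations, where
$$U=s_1(2\mu_{11}^2+s_1\mu_{01}^2),\qquad V=s_1^2+2s_1\mu_{10}^2+\mu_{20}^2.$$
The equation $U^{(1)}V^{(2)}=U^{(2)}V^{(1)}$ is a quartic in $s_1$ with leading coefficient $(\mu_{01}^{(1)})^2-(\mu_{01}^{(2)})^2\ne0$. So $s_1$ is algebraic over $\mathbb B(c_{11})$. Also $V^{(1)}\ne0$: otherwise $s_1$ would be nonzero and algebraic over $\mathbb B$, and $U^{(1)}=0$ would make $c_{11}$ algebraic over $\mathbb B$. Thus $s_2=-U^{(1)}/V^{(1)}$ is algebraic over $\mathbb B(c_{11})$ as well, a contradiction.

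Third, it follows that $c_{22}\notin\mathbb B_{22}$, so $C_{22}^{(1)}=0$. In this equation $c_{12}$ occurs only in the term $2s_1\mu_{12}^2$. All other terms, and $s_1$ itself, are algebraic over $\mathbb B(c_{11},c_{21})$, whereas $\mu_{12}$ is not. Hence $s_1=0$. ∎

## 8. Examples and Statistical Perspectives

The bound $k+1$ in Corollary 7 is attained by a natural model. Let everyone have the same positive background risk, and let people homozygous for the disease allele at all $k$ loci have a higher risk. Then $K\propto x_1^2\cdots x_k^2+c$ with $c>0$. By Proposition 4, the matroid has rank one and no loops, so
$$\dim\mathcal F_N=\max(k+1-N,\,0).$$
Each new population removes just one degree of freedom. Multiplying the $j$-locus version of this table by factors $1+x_i^2$ at the remaining loci gives $\nu=j+1$. So every value from $2$ to $k+1$ occurs.

Graphs give further examples. Let the loci be the edges of a bipartite graph of minimum degree at least two, and let $\Gamma$ consist of $0$ and the incidence vectors of the vertices. In (2), take $d_i=2$, $b_i=-1$, and $c_\gamma>0$ for $\gamma\in\Gamma$. All penetrances are then positive, and $M(K)$ is the cycle matroid of the graph. Hence $\nu(K)-1$ is the least number of forests that cover the graph.

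The two-locus models in [8, §6] combine two one-locus tables. Each of these is recessive (R), dominant (D) or additive (A), with prevalence polynomial $\phi x^2$, $\phi(2x-x^2)$ or $\phi x$, where $0<\phi<1$ may depend on the locus. For $k=2$ and no loops, Corollary 7 gives $\nu=2$ if $\mathfrak h=0$ and $\nu=3$ otherwise. The values of $\nu$ are as follows.

| model | $K$ | RR | RD | DD | RA | DA | AA |
|---|---|---|---|---|---|---|---|
| multiplicative | $K_1K_2$ | ∞ | ∞ | 2 | ∞ | ∞ | ∞ |
| heterogeneous | $1-(1-K_1)(1-K_2)$ | 2 | 2 | 2 | 2 | 2 | 3 |
| additive | $K_1+K_2$ | 3 | 2 | 2 | 3 | 3 | ∞ |

The first two rows follow from Proposition 4. In the last row, an affine substitution turns $K$ into one of $y_1^2+y_2^2$, $\ y_1^2+y_2^2+1$, $\ y_1^2+y_2$ or $y_1+y_2$. Their symmetries form spaces of dimension $1$, $0$, $1$ and $2$, and only the last has loops.

Two algebraic questions remain open. For a table without loops that is not separated, Theorem 5 shows that only finitely many tables, up to scale, have the same variety. We have not shown that they are all equivalent. Also, we have treated unknown $\theta$ only for general tables with $k\ge2$.

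For applications, the main assumption is that the penetrances agree across populations, up to a factor that may depend on the population. Unlike the triangle constraints on a single IBD distribution [4, 7], this assumption imposes equations. For $k\ge2$, two populations supply $2(3^k-1)$ numbers, while the model has only $3^k-1+3k$ parameters, including $\theta$. So the assumption can in principle be tested. Our theorems concern exact distributions, and the sample sizes needed to use them will depend on how far apart the allele frequencies are.
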